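\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath,amsthm,bm,tcolorbox}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand\ci{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newtheorem{assumptions1}{Assumption}
\newtheorem{theorem1}{Theorem}
\newtheorem{proposition1}{Proposition}
\newenvironment{restated}[2]
  {\par\medskip\noindent\textsc{#1~\ref{#2}.}\ \itshape}{\par\medskip}

\begin{document}

\title{A Short Proof of the Convergence Rate of Synthesized Difference in Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Synthesized Difference in Differences (SDD) estimates the conditional average treatment effect by using a randomized trial to weight four observational regressions. Strobl and Lasko derived its convergence rate from a four term expansion, a lemma on inverse matrices, Slutsky's theorem and the central limit theorem. We instead compare the fitted weights with the true weights in the objective function. The true weights leave no residual in the population, so the rate follows from the triangle inequality and one use of the law of large numbers. The same few lines remove a moment condition, remove the $1/\sqrt{m}$ term for least squares, and cover the constrained and penalized regression used in practice.
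\end{abstract}

\maketitle

\section{Introduction} \label{sec_intro}

A randomized clinical trial (RCT) reveals the effect of a treatment only for the kinds of patients that it enrolls. Observational records cover many more kinds of patients, but their treatment groups are not comparable. Strobl and Lasko \cite{Strobl21} combine the two sources in \textit{Synthesized Difference in Differences} (SDD). The algorithm learns four regression functions from the observational data and three weights from the trial.

Their main theorem \cite[Theorem 3]{Strobl21} says that SDD inherits the accuracy of its inputs. Suppose that the trial regression converges at rate $s(m)$ and the observational regressions at rate $r(n)$, where $m$ and $n$ are the respective sample sizes per treatment. SDD then has error
\begin{equation} \label{eq:orig}
O_p(s(m)) + O_p(r(n)) + O_p(1/\sqrt{m}),
\end{equation}
even for patients whom the trial excludes. The original proof follows each estimated quantity through the closed form of the least squares solution. This takes several limit theorems and an extra moment condition. It also leaves out the implemented algorithm, whose constraints rule out that closed form. We therefore pursue the following goal:
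\begin{tcolorbox}
\textbf{Objective.} Derive the rate of SDD from the minimizing property of its weights, without solving for them.
\end{tcolorbox}
\noindent One observation makes this possible. The last step of SDD regresses fitted \textit{functions} on fitted functions, and the true functions satisfy the linear relation \textit{exactly}. The true weights therefore fit the data up to the errors of the inputs. The fitted weights do at least as well, and two weight vectors that both fit well must be close. No noise remains to be averaged out.

Section \ref{sec_PO} fixes the causal setting, and Section \ref{sec_RW} reviews earlier arguments. Section \ref{sec_SDD} describes SDD and gives the complete proof of its rate. Section \ref{sec_ex} examines the hypotheses through examples, and Section \ref{sec_concl} concludes. The Appendix proves the side results, none of which the main proof uses.

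\section{Potential Outcomes} \label{sec_PO}

We keep the setting of \cite{Strobl21}. A patient has covariates $\bm{X}$, a binary treatment $T$ and an indicator $\bm{S}$ of eligibility for the trial. Write $Y_M(t)$ for the potential outcome under treatment $t$, measured before ($M=0$) or after ($M=1$) the treatment is given. The target is the conditional average treatment effect (CATE)
\[
f(\bm{x}) \triangleq \E(Y_1(1)-Y_1(0) \mid \bm{X}=\bm{x}).
\]
We fix one version of every conditional expectation. Let $\mathcal{S}_R$ and $\mathcal{S}_O$ denote the supports of $\bm{X}$ in the trial and in the observational population.

\begin{assumptions1} \label{as_support}
$\mathcal{S}_R \subseteq \mathcal{S}_O$.
\end{assumptions1}
\begin{assumptions1} \label{as_RCT}
The trial satisfies $\{Y_1(0),Y_1(1)\} \ci T \mid \{\bm{X},\bm{S}=1\}$.
\end{assumptions1}
\begin{assumptions1} \label{as_SB}
The trial satisfies $\{Y_1(0),Y_1(1)\} \ci \bm{S} \mid \bm{X}$.
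\end{assumptions1}

\noindent The last two assumptions let us delete first $T$ and then $\bm{S}$ from the conditioning sets in the trial contrast
\begin{equation} \label{eq:contrast}
\begin{aligned}
&\E(Y_1(1) \mid \bm{X},T=1,\bm{S}=1)\\
&\qquad - \E(Y_1(0) \mid \bm{X},T=0,\bm{S}=1).
\end{aligned}
\end{equation}
The contrast thus equals $f$ on $\mathcal{S}_R$. The task is to estimate $f$ on the larger set $\mathcal{S}_O$.

\section{Related Work} \label{sec_RW}

The closest argument is the original one \cite[Appendix A]{Strobl21}, and we know of no other proof written for SDD. It treats ordinary least squares and splits the error into four terms by replacing population quantities with estimates in stages. A separate lemma controls the inverse Gram matrix through the continuous mapping theorem. The central limit theorem and Slutsky's theorem then supply the last term of \eqref{eq:orig}. This route treats the Gram matrix and the cross moment separately, so it does not see that their sampling fluctuations cancel.

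A second group of papers analyzes similar estimators. Kallus, Puli and Shalit \cite{Kallus18} obtain a rate for a linear correction of an observational estimate under fourth moment conditions. Li \cite{Li26} proves asymptotic normality for an average of calibrated observational contrasts. Both methods regress noisy trial \textit{outcomes}, so their final regressions have a true sampling error of order $1/\sqrt{m}$. In SDD, the outcome noise of the trial is already counted in $s(m)$.

A third group provides the ideas that we borrow. Comparing an objective at its minimizer and at the truth is the \textit{basic inequality} of least squares theory \cite{Geer00}. Pakes and Pollard \cite{Pakes89} combine such a comparison with the triangle inequality and a linear lower bound to obtain rates for minimum distance estimators. The stability of least squares problems with zero residual is classical in numerical analysis \cite{Wedin73}. The deterministic bound of Kuchibhotla et al.\ \cite[Theorem 2.1]{Kuchibhotla19} could also serve as a starting point for ordinary least squares, although it rests on the normal equations and so does not cover constraints. We claim no new general technique and invoke none of these results. Our contribution is to show that the exact linear relation in SDD reduces its analysis to the most elementary form of the comparison.

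\section{Synthesized Difference in Differences} \label{sec_SDD}

\subsection{Linear Adjustment}

Let $\mu_{Mt}(\bm{x}) \triangleq \E(Y_M(t) \mid \bm{X}=\bm{x},T=t)$ in the observational distribution. Define a scalar function $g$, a row vector $H$ and, for each column vector $b \in \mathbb{R}^3$, their combination:
\[
g \triangleq \mu_{11}, \qquad H \triangleq [-\mu_{01},-\mu_{10},\mu_{00}], \qquad \psi_b \triangleq g + Hb.
\]
The choice $b=\bm{1}=(1,1,1)^T$ gives conditional Difference in Differences \cite{Abadie05}. SDD asks only that \textit{some} choice be correct \cite[Assumption 7]{Strobl21}:
\begin{assumptions1} \label{as_lin}
$f=\psi_\beta$ on $\mathcal{S}_O$ for some $\beta \geq 0$.
\end{assumptions1}

\subsection{The Algorithm}

Let $\bm{X}_1,\dots,\bm{X}_{2m}$ be the trial covariates, drawn independently from $\mathbb{P}(\bm{X} \mid \bm{S}=1)$. Write $\|\cdot\|$ for the Euclidean norm. We measure a scalar or vector valued function $u$ by its root mean square over the trial:
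\[
\|u\|_m \triangleq \Big( \frac{1}{2m} \sum_{i=1}^{2m} \|u(\bm{X}_i)\|^2 \Big)^{1/2}.
\]
This is a rescaled Euclidean norm of the values of $u$, so it obeys the triangle inequality.

Algorithm \ref{alg_SDD} restates SDD in this notation. Given estimates $\wh{f}$, $\wh{g}$ and $\wh{H}$, it sets $\wh{\psi}_b \triangleq \wh{g}+\wh{H}b$ and minimizes
\begin{equation} \label{eq:Q}
Q(b) \triangleq \|\wh{f}-\wh{\psi}_b\|_m^2 + \frac{\lambda}{2m}\|b-\bm{1}\|^2
\end{equation}
over a set $\mathcal{B} \subseteq \mathbb{R}^3$. The function $Q$ is twice the objective of \cite{Strobl21}. We allow $\lambda$ to depend on the data, provided that $0 \leq \lambda \leq \Lambda$ for a constant $\Lambda$. Two cases matter:
\begin{itemize}
\item \textit{Least squares} takes $\mathcal{B}=\mathbb{R}^3$ and $\Lambda=0$. The original proof concerns this case.
\item The \textit{implemented version} takes $\mathcal{B}=[0,3]^3$ and cross-validates $\lambda$ over a fixed finite grid.
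\end{itemize}
A minimizer exists in both cases, and we do not need it to be unique.

\begin{algorithm}[t]
\KwIn{trial data, observational data, a point $\bm{x} \in \mathcal{S}_O$}
\KwOut{$\wh{\psi}_{\wh{\beta}}(\bm{x})$}
Fit $\wh{f}$ to the contrast \eqref{eq:contrast} with the trial data\\
Fit $\wh{g}$ and $\wh{H}$ with the observational data\\
Let $\wh{\beta}$ minimize $Q$ over $\mathcal{B}$
\caption{SDD \cite{Strobl21}} \label{alg_SDD}
\end{algorithm}

\subsection{Consistency}

Let $\Sigma \triangleq \E(H(\bm{X})^TH(\bm{X}) \mid \bm{S}=1)$. As in the proofs of \cite{Strobl21}, the expectation refers to the trial covariates. The \textit{population version} of SDD minimizes $\E((f-\psi_b)^2 \mid \bm{S}=1)$ over $b\in\mathcal{B}$. We first record \cite[Theorem 2]{Strobl21}:

\begin{theorem1} (Fisher consistency) \label{thm_fisher}
Let Assumptions \ref{as_support}--\ref{as_lin} hold with $\beta \in \mathcal{B}$, and let $\Sigma$ be finite and invertible. Then the population version of SDD returns $f$ on all of $\mathcal{S}_O$.
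\end{theorem1}

We now turn to the main result. The sample sizes $m$ and $n$ may tend to infinity at any relative speed.

\begin{theorem1} (Convergence rate) \label{thm_conv}
Let Assumptions \ref{as_support}--\ref{as_lin} hold with $\beta \in \mathcal{B}$. Suppose that, for some $s(m) \to 0$ and $r(n) \to 0$:
\begin{enumerate}
\item $\wh{f}-f$ is $O_p(s(m))$ in $\|\cdot\|_m$, while $\wh{g}-g$ and $\wh{H}-H$ are $O_p(r(n))$ in $\|\cdot\|_m$ and at each point of $\mathcal{S}_O$;
\item $\Sigma$ is finite and invertible.
\end{enumerate}
Then $\wh{\psi}_{\wh{\beta}}(\bm{x})-f(\bm{x}) = O_p(\epsilon)$ for every $\bm{x} \in \mathcal{S}_O$, where
\[
\epsilon \triangleq s(m)+r(n)+\sqrt{\Lambda/m}.
\]
\end{theorem1}

\begin{proof}
\textit{The true weights fit well.} Assumption \ref{as_lin} gives
\begin{equation} \label{eq:exact}
\wh{\psi}_\beta - f = (\wh{g}-g) + (\wh{H}-H)\beta
\end{equation}
on $\mathcal{S}_O$, which contains the trial points by Assumption \ref{as_support}. Condition (1) thus yields $\|\wh{f}-\wh{\psi}_\beta\|_m = O_p(s(m)+r(n))$, so $\sqrt{Q(\beta)}=O_p(\epsilon)$.

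\smallskip
\textit{Weights that fit well are close.} Choose $c>0$ so that all eigenvalues of $\Sigma$ exceed $4c^2$. By the law of large numbers, the same is true of $\frac{1}{2m}\sum_i H(\bm{X}_i)^TH(\bm{X}_i)$ with probability tending to one. We also have $\|\wh{H}-H\|_m \leq c$ with probability tending to one. When both events occur, every $v \in \mathbb{R}^3$ satisfies
\[
\|\wh{H}v\|_m \geq \|Hv\|_m - \|\wh{H}-H\|_m\|v\| \geq 2c\|v\|-c\|v\|.
\]
Take $v=\wh{\beta}-\beta$ and use $Q(\wh{\beta}) \leq Q(\beta)$:
\[
\begin{aligned}
c\|\wh{\beta}-\beta\| &\leq \|\wh{\psi}_{\wh{\beta}}-\wh{\psi}_\beta\|_m\\
&\leq \|\wh{\psi}_{\wh{\beta}}-\wh{f}\|_m + \|\wh{f}-\wh{\psi}_\beta\|_m \leq 2\sqrt{Q(\beta)}.
\end{aligned}
\]
Hence $\wh{\beta}-\beta=O_p(\epsilon)$. Finally, for $\bm{x} \in \mathcal{S}_O$,
\[
\wh{\psi}_{\wh{\beta}}(\bm{x})-f(\bm{x}) = [\wh{\psi}_\beta(\bm{x})-f(\bm{x})] + \wh{H}(\bm{x})(\wh{\beta}-\beta) = O_p(\epsilon),
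\]
because the bracket is $O_p(r(n))$ by \eqref{eq:exact} and $\wh{H}(\bm{x})=O_p(1)$.
\end{proof}

Theorem \ref{thm_conv} implies the original rate \eqref{eq:orig}, since $\Lambda$ is constant, and the requirement $\beta \in \mathcal{B}$ is automatic for least squares. The original statement additionally assumes that $H^T(f-g)$ has finite covariance, which we never used. Our third term comes from the penalty alone and vanishes for least squares. Its absence improves the order of the bound only when both input rates are faster than $1/\sqrt{m}$, but it explains why the central limit theorem is unnecessary.

The argument also avoids a gap in the original derivation. The term called $B$ there is declared $O_p(1/\sqrt{m})$ on the grounds that the inverse Gram matrix converges, but no rate is supplied for that convergence. If $\wh{H}=(1+r)H$ with $r=r(n)$, then $B$ equals $(1+r-\frac{1}{1+r})|H(\bm{x})\beta|$, which in general has order $r(n)$. Theorem \ref{thm_conv} confirms that the final rate is nevertheless correct.

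\section{Examples} \label{sec_ex}

\subsection{Convergence of the Inputs}

The original statement asks the regressions to converge ``on $\mathcal{S}_R$'' and ``on $\mathcal{S}_O$'' without naming a norm. Its proof applies these rates both at the test point and inside averages over the trial sample. Condition (1) makes the two uses explicit. It follows from uniform convergence on the two sets, and also from weaker conditions:

\begin{proposition1} \label{prop_suff}
Let $u=[\wh{g}-g,\wh{H}-H]$. Each of the following implies Condition (1):
\begin{enumerate}
\item[(a)] $\sup_{\mathcal{S}_R}|\wh{f}-f|=O_p(s(m))$ and $\sup_{\mathcal{S}_O}\|u\|=O_p(r(n))$.
\item[(b)] The two datasets are independent, $\|\wh{f}-f\|_m=O_p(s(m))$, and $u$ is $O_p(r(n))$ both at each point of $\mathcal{S}_O$ and in $L^2(\mathbb{P}(\bm{X} \mid \bm{S}=1))$.
\end{enumerate}
\end{proposition1}

\noindent Case (a) includes convergence in the norm of a reproducing kernel Hilbert space with a bounded kernel.

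One might instead try to read the original hypothesis as a purely pointwise statement. No proof can succeed under that reading, because a single bad trial point can ruin the final regression:

\begin{proposition1} \label{prop_point}
There is a bounded model satisfying Assumptions \ref{as_support}--\ref{as_lin} and Condition (2), with $\beta \in [0,3]^3$, and there are estimates such that:
\begin{enumerate}
\item[(a)] $\wh{g}=g$ and $\wh{H}=H$;
\item[(b)] $\wh{f}=f$ almost surely at each fixed point, and with probability $1-1/(2m)$ at each $\bm{X}_i$;
\item[(c)] both versions of SDD are inconsistent at all but at most two points of $\mathcal{S}_O=[0,1]$.
\end{enumerate}
\end{proposition1}

\subsection{The Constraint}

Assumption \ref{as_lin} places no upper bound on $\beta$, whereas the implemented version searches only $[0,3]^3$. The requirement $\beta \in \mathcal{B}$ is unavoidable for that version:

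\begin{proposition1} \label{prop_box}
Let Assumptions \ref{as_support}--\ref{as_lin} and Conditions (1)--(2) hold. If the implemented version is consistent at every point of $\mathcal{S}_O$, then $\beta \in [0,3]^3$.
\end{proposition1}

\noindent Under these hypotheses, Theorem \ref{thm_conv} therefore covers every case in which the implemented version is consistent.

\section{Conclusion} \label{sec_concl}

We proved the convergence rate of SDD by evaluating its objective at the true weights. The objective is small there because the linear adjustment is exact, and the law of large numbers ensures that only nearby weights can do as well. The proof needs fewer assumptions than the original one, and it treats least squares and the implemented algorithm together.

\appendix
\section{Proofs}

\begin{restated}{Theorem}{thm_fisher}
Let Assumptions \ref{as_support}--\ref{as_lin} hold with $\beta \in \mathcal{B}$, and let $\Sigma$ be finite and invertible. Then the population version of SDD returns $f$ on all of $\mathcal{S}_O$.
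\end{restated}
\begin{proof}
The trial contrast \eqref{eq:contrast} equals $f$ on $\mathcal{S}_R$, and $f-\psi_b=H(\beta-b)$ there. The population objective is thus $(b-\beta)^T\Sigma(b-\beta)$. Its only minimizer is $\beta$, and $\psi_\beta=f$ on $\mathcal{S}_O$.
\end{proof}

\begin{restated}{Proposition}{prop_suff}
Condition (1) follows from the uniform rates in (a), and also from the mean square and pointwise rates in (b).
\end{restated}
\begin{proof}
Case (a) holds because a root mean square never exceeds a supremum and $\mathcal{S}_R \subseteq \mathcal{S}_O$. For (b), let $R$ denote the $L^2$ norm of $u$. By independence, $\|u\|_m^2$ has mean $R^2$ given the observational data. Markov's inequality yields $\mathbb{P}(\|u\|_m>KR) \leq K^{-2}$ for every $K>0$. Since $R=O_p(r(n))$, we obtain $\|u\|_m=O_p(r(n))$.
\end{proof}

\begin{restated}{Proposition}{prop_point}
Both versions of SDD can be inconsistent when $\wh{g}$ and $\wh{H}$ are exact but $\wh{f}$ converges only pointwise.
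\end{restated}
\begin{proof}
Let $X$ be uniform on $[0,1]$ and independent of $T$ in both datasets, and let everyone be eligible. Set $Y_1(1)=0$, $Y_0(1)=-1$, $Y_1(0)=-X$ and $Y_0(0)=X^2$. Then $g=0$, $H(x)=[1,x,x^2]$ and $f(x)=x$. Assumptions \ref{as_support}--\ref{as_lin} hold with $\beta=(0,1,0)^T$, and $\Sigma$ is invertible because $1$, $x$ and $x^2$ are linearly independent.

Take $\wh{g}=g$ and $\wh{H}=H$. Let $\wh{f}$ equal $f+2m$ at $X^*=\min_i X_i$ and $f$ elsewhere. The $X_i$ are exchangeable, continuously distributed and almost surely distinct, so (a) and (b) hold. For any $v \in \mathbb{R}^3$,
\[
\|\wh{f}-\wh{\psi}_{\beta+v}\|_m^2 = 2m - 2H(X^*)v + \|Hv\|_m^2.
\]
The point $b=(1,1,0)^T$ is feasible for both versions. Hence
\[
2m-2H(X^*)(\wh{\beta}-\beta) \leq Q(\wh{\beta}) \leq Q(b) \leq 2m-1+\frac{\Lambda}{2m}.
\]
Since $\|H(X^*)\| \leq \sqrt{3}$, we get $\|\wh{\beta}-\beta\| \geq 1/4$ for all large $m$. The error of SDD is the polynomial $H(x)(\wh{\beta}-\beta)$, which has degree at most two. If it tended to zero in probability at three distinct points, then so would its coefficients. This proves (c).
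\end{proof}

\begin{restated}{Proposition}{prop_box}
Let Assumptions \ref{as_support}--\ref{as_lin} and Conditions (1)--(2) hold. If the implemented version is consistent at every point of $\mathcal{S}_O$, then $\beta \in [0,3]^3$.
\end{restated}
\begin{proof}
On $\mathcal{S}_O$ we have
\[
H(\wh{\beta}-\beta) = (\wh{\psi}_{\wh{\beta}}-f) - (\wh{g}-g) - (\wh{H}-H)\wh{\beta}.
\]
The right side tends to zero in probability at each point by consistency, Condition (1) and the boundedness of $\wh{\beta}$. The invertibility of $\Sigma$ provides three points of $\mathcal{S}_R$ at which the values of $H$ are linearly independent. Thus $\wh{\beta} \to \beta$ in probability, and $\beta$ lies in the closed set $[0,3]^3$.
\end{proof}

\end{document}
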